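# The Statistical Price of Diversity in Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortega, Cabañas and Masegosa bound the loss of an ensemble by a multiple of the average loss of its members minus a diversity term. For the cross-entropy and 0-1 losses, their bound leaves a gap that does not shrink with the sample size. We prove a PAC-Bayesian decomposition with leading constant one for the squared, cross-entropy and multiclass 0-1 losses. For the squared and 0-1 losses, its complexity term grows only with the logarithm of the ratio between the empirical diversity and the empirical loss of the ensemble. Lower bounds show that this factor, and its counterpart for the cross-entropy, cannot be improved. The result sharpens the best known margin bound for finite classes of voters. It also gives the restricted isometry property for bounded orthonormal systems with $O(\varepsilon^{-2}s\log(es)\log(eN/s))$ samples.

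## 1 Introduction

An ensemble can be far more accurate than its members when they err on different inputs. The main theorem of Ortega et al. (2021) expresses this as

$$L(\rho)\le\alpha\big(\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\big).\tag{1}$$

Here $\rho$ weights the members and $\mathbb D$ is a variance that measures diversity. The constant $\alpha$ is $1$ for the squared and cross-entropy losses and $4$ for the 0-1 loss. They also give a PAC-Bayesian form of (1), and they name the tightening of both results as an open direction.

Three things are lost in these bounds. The factor $4$ can make the guarantee for a majority vote vacuous. For the cross-entropy, $\mathbb D$ records only part of what averaging gains. Finally, the PAC-Bayesian form contains a term that depends on the unknown data distribution.

At the population level, the slack can be removed simply by redefining diversity as the full gain. The difficulty is statistical. The full gain is in general not an average over pairs of members, so the pairwise PAC-Bayesian argument does not control it.

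In this work we determine the cost of certifying the full gain from data. Our contributions are: a fully empirical decomposition with $\alpha=1$ for all three losses (Theorem 1); a PAC-Bayesian inequality for every bounded ensemble loss with a Lipschitz square root (Theorem 2); matching lower bounds (Theorem 3); and a consequence for restricted isometries (Corollary 4). All proofs are in the appendices.

## 2 Related Work

### Diversity Decompositions

Inequality (1) builds on Krogh and Vedelsby (1995), Masegosa (2020) and Masegosa et al. (2020). For majority votes, second-order bounds are refined by the C-bound and its relatives (Germain et al., 2015; Wu et al., 2021), and through the notion of polarization (Kim et al., 2024). For the cross-entropy, Futami et al. (2021) and Morningstar et al. (2020) bound other surrogates of the ensemble loss. Wood et al. (2023) study exact decompositions at the population level. Meir and Zhang (2003) treat Lipschitz losses of the ensemble directly, at the slow rate $\sqrt{KL/n}$.

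### Margins and Majority Votes

Margin bounds begin with Schapire et al. (1998). PAC-Bayesian bounds aimed at the vote itself include Langford et al. (2001), Biggs et al. (2022) and Bastian et al. (2026). The sharpest rate for a finite class of binary voters is due to Larsen and Schalburg (2025), and it matches a lower bound of Grønlund et al. (2020). Høgsgaard (2026) settles VC classes when the empirical margin loss is zero. Neither rate adapts to diversity. Koltchinskii and Panchenko (2005) do use the variance of the voters, in bounds that carry additional logarithms and are not comparable with ours.

### Squared and Smooth Losses

The optimistic rate of Srebro et al. (2010) gives a complexity term of order $KL\cdot\log^3(n)/n$. For the squared loss, removing these logarithms contains the restricted isometry problem. There, Haviv and Regev (2015) and Brugiapaglia et al. (2020) need a squared logarithm of the sparsity. Burstein et al. (2026) recently reduced it to a single logarithm by an entropy method. At fixed distortion, their count matches the lower bound of Błasiok et al. (2019).

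### Proof Techniques

We borrow several ideas. Approximating an ensemble by a random sub-ensemble is Maurey's method. Chaining with information quantities appears in Audibert and Bousquet (2007) and Asadi et al. (2018). Using convexity to make the costs of different scales summable is an idea of Talagrand, developed by Guédon and Rudelson (2007) and van Handel (2018). PAC-Bayesian bounds for tuples of voters appear in Germain et al. (2015). The ingredient we believe to be new is the repeated resampling scheme of Appendix B.1, together with its information inequality (7).

## 3 Preliminaries

Let $z_i=(x_i,y_i)$, $i\le n$, be i.i.d. with law $\nu$. As in Ortega et al. (2021), the predictors $h(\cdot;\theta)$ are indexed by a finite set $\Theta$, whose size never enters our bounds. We fix a prior $\pi$ of full support that does not depend on the data, and write $KL=KL(\rho\,|\,\pi)$. A hat means that $\nu$ is replaced by the empirical distribution. The symbol $|\cdot|$ is the Euclidean norm, $C$ is a universal constant that may change between occurrences, and $\asymp$ means equality up to universal constants.

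$L(\theta)$ and $L(\rho)$ are the expected losses of a member and of the ensemble. Each setting below also has a *working loss* $\ell(\rho,z)$, with mean $R(\rho)=\mathbb E_\nu[\ell(\rho,z)]$. Given features $f_\theta(z)$, we write $F_\rho(z)=\mathbb E_\rho[f_\theta(z)]$.

*Regression ensembles.* Put $f_\theta(z)=h(x;\theta)-y$ and assume $|f_\theta|\le1$. The working loss is $\ell=|F_\rho|^2$, so $R=L$. Set $H=1$.

*Majority vote ensembles.* The label set is finite and $f_\theta(z)$ is the one-hot encoding of $h(x;\theta)$. The margin is $M_\rho(z)=F_\rho(z)_y-\max_{y'\ne y}F_\rho(z)_{y'}$. For $\gamma\in(0,1]$, the working loss is
$$\ell=\min\{1,(1-M_\rho/\gamma)_+\}^2 .$$
Set $H=2/\gamma^2$.

*Model averaging ensembles.* Assume $\tau\le p(y\mid x,\theta)\le1$ for some $\tau\in(0,1/2]$. The working loss is $\ell=-\log\mathbb E_\rho[p(y\mid x,\theta)]$, so $R=L$.

We use two measures of diversity, the *gain* and, in the first two settings, the *spread*:
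$$\mathbb G(\rho)=\mathbb E_\rho[L(\theta)]-R(\rho),\qquad V(\rho)=\mathbb E_\nu\mathbb E_\rho|f_\theta-F_\rho|^2 .$$
For regression, $V=\mathbb D$. For majority votes, $V$ is the probability that two members drawn from $\rho$ disagree, which equals $2\mathbb D$ when there are two classes.

## 4 Diversity and Its Price

### 4.1 Decomposing the Loss with Leading Constant One

**Theorem 1.** *The following hold in each setting of Section 3.*

*(a) For every $\rho$,*
$$L(\rho)\le\mathbb E_\rho[L(\theta)]-\mathbb G(\rho)\le\alpha\big(\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\big),$$
*and likewise for the empirical quantities. The first inequality is an equality for the squared and cross-entropy losses. For the 0-1 loss, the middle term decreases to $\nu(M_\rho\le0)$ as $\gamma\downarrow0$.*

*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\rho$,*
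$$|R(\rho)-\hat R(\rho)|\le C\Big(\sqrt{\hat R(\rho)\,\Gamma}+\Gamma\Big),\tag{2}$$
*and therefore*
$$L(\rho)\le\mathbb E_\rho[\hat L(\theta)]-\hat{\mathbb G}(\rho)+C\Big(\sqrt{\hat R(\rho)\,\Gamma}+\Gamma\Big).$$
*For the squared and 0-1 losses, with $\eta=H(1+KL)/n$,*
$$\Gamma=\eta\log\Big(e+\frac{\hat V(\rho)}{\hat R(\rho)+\eta}\Big)+\frac1n\log\frac{\log\big(e+1/(\hat R(\rho)+\eta)\big)}{\delta}.\tag{3}$$
*For the cross-entropy loss,*
$$\Gamma=\frac{KL+\log(6/\delta)}{n\,\tau\log(1/\tau)}.\tag{4}$$

Part (a) is elementary. It says that our leading term never exceeds that of (1). Part (b) is the substance of the theorem. Every term in it can be computed from the sample, and the square root involves the loss of the ensemble, which may be much smaller than the loss of its members.

The margin can be chosen after seeing the data. Applying the theorem to each $\gamma=2^{-j}$ with failure probability $\delta\gamma/2$ adds only $\log(2/\gamma)/n\le\eta$ to $\Gamma$.

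### 4.2 Which Losses Pay Only a Logarithmic Price?

Let $H\ge1$. Call a loss *$H$-regular* if
$$\ell(\rho,z)=\psi_z(F_\rho(z))^2,$$
where $f_\theta(z)$ lies in the unit ball of some $\mathbb R^d$ and $\psi_z$ is a $\sqrt H$-Lipschitz map from that ball to $[0,1]$.

**Theorem 2.** *For every $H$-regular loss and every $\delta\in(0,1)$, with probability at least $1-\delta$, inequality (2) holds for all $\rho$, with $\Gamma$ given by (3).*

The loss need not be convex or differentiable, and the dimension $d$ plays no role.

For the squared and 0-1 losses, $\hat V\le2\,\mathbb E_\rho[\hat L(\theta)]$. So an ensemble whose working loss is $b$ times smaller than the average loss of its members pays a factor of at most $\log(e+2b)$ on its complexity.

### 4.3 Can the Price Be Lowered?

Up to constants, (2) is equivalent to $|\sqrt R-\sqrt{\hat R}|\le C\sqrt\Gamma$. The next result shows that the $KL$ terms in (3) and (4) are attained.

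**Theorem 3.** *There are universal constants $b_0\in\mathbb N$ and $c_0>0$ with the following properties.*

*(i) Consider the squared loss, or the 0-1 loss with $\gamma\le1/2$. Let $a\ge H$ and $b\ge b_0$ be integers, and let $(a\log b)/n\le r\le1/b$. There is a learning problem in which, with probability at least $0.8$, some $\rho$ has $L(\rho)=r$, $V(\rho)\asymp br$, $KL\asymp a/H$ and*
$$\sqrt{L(\rho)}-\sqrt{\hat R(\rho)}\ \ge\ c_0\sqrt{\eta\log\Big(e+\frac{\hat V(\rho)}{\hat R(\rho)+\eta}\Big)} .$$

*(ii) Consider the cross-entropy loss. Let $a\ge1/\tau$ be an integer and let $n\ge ab_0\log b_0$. There is a learning problem in which, with probability at least $0.8$, some $\rho$ has $KL\asymp a\tau$ and*
$$\sqrt{L(\rho)}-\sqrt{\hat R(\rho)}\ \ge\ c_0\sqrt{\frac{KL}{n\,\tau\log(1/\tau)}} .$$

In (i), the loss, the diversity, the divergence and the margin are prescribed separately.

### 4.4 How Does the Bound Compare with the Best Known Ones?

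*Majority votes.* If we only use $\hat V\le1$, then (3) gives
$$\Gamma\le2\eta\log\big(e+1/(\hat R+\eta)\big)+\log(1/\delta)/n .$$
Since $x\log(e+1/x)$ is increasing, we may replace $\hat R$ by the fraction $\hat m\ge\hat R$ of training points with margin at most $\gamma$:
$$L(\rho)\le\hat m+C\Big(\sqrt{\hat m\big(\eta\log(e+\tfrac1{\hat m})+\tfrac{\log(1/\delta)}n\big)}+\eta\log(e+\tfrac1\eta)+\tfrac{\log(1/\delta)}n\Big).$$
For two classes and a uniform prior, this yields the bound of Larsen and Schalburg (2025).

Theorem 1 goes further in three ways. It has $KL$ in place of $\log|\Theta|$, it allows any number of classes at no cost, and its logarithm adapts to diversity. For instance, if $\hat R=0$ and $\hat V\le\eta$, the term $\eta\log(e+1/\eta)$ becomes $\eta+n^{-1}\log\log(e+1/\eta)$. This is consistent with the tightness of their bound, which concerns ensembles of unrestricted diversity.

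*Model averaging.* The Lipschitz argument bounds the deviation of the exact ensemble loss by order $\tau^{-1}\sqrt{KL/n}$. Bound (4) gives a fast rate and the optimal dependence on $\tau$.

*Regression.* The factor $\log^3n$ of Srebro et al. (2010) becomes at most $\log(e+\hat V/\hat R)$. The proof of Theorem 2 also gives the following.

**Corollary 4.** *Let $\varphi_1,\dots,\varphi_N$ be orthonormal in $L_2(\nu;\mathbb C)$ with $|\varphi_j|\le K$. Let $1\le s\le N$ and $\varepsilon,\delta\in(0,1)$. Suppose*
$$n\ge C\varepsilon^{-2}K^2s\,\big(\log(eK^2s)\log(eN/s)+\log(1/\delta)\big).$$
*Then, with probability at least $1-\delta$, every unit vector $x\in\mathbb C^N$ with $\sum_j|x_j|\le\sqrt s$ satisfies*
$$\Big|\frac1n\sum_{i}\Big|\sum_jx_j\varphi_j(z_i)\Big|^2-1\Big|\le\varepsilon .$$

This covers all $s$-sparse unit vectors. For fixed $\varepsilon$, the count is due to Burstein et al. (2026). The explicit condition we know from that work has the factor $\varepsilon^{-5}\log(2s/\varepsilon)$, where ours has $\varepsilon^{-2}\log(es)$.

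## 5 Discussion and Limitations

The factor $4$ and the second-order approximation in (1) can both be removed, and Theorems 1 and 3 identify the statistical cost of removing them.

Several limitations remain. Unlike the population inequality (1), our finite-sample bounds need bounded residuals or probabilities bounded below. We have not optimized constants or run experiments. On small samples a second-order bound may be numerically better, especially when $\gamma$ or $\tau$ is small. Theorem 3(i) covers ensembles whose spread exceeds their loss by a constant factor, and we make no optimality claim outside that range. We also do not know whether the additive double logarithm in (3) is needed.

## References

- Asadi, Abbe, Verdú (2018). Chaining mutual information and tightening generalization bounds. NeurIPS.
- Audibert, Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. JMLR.
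- Bastian et al. (2026). On the disintegration of the stochastic majority vote. arXiv:2609.16803.
- Biggs, Zantedeschi, Guedj (2022). On margins and generalisation for voting classifiers. NeurIPS.
- Błasiok, Lopatto, Luh, Marcinek, Rao (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135.
- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math.
- Brugiapaglia, Dirksen, Jung, Rauhut (2020). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994.
- Burstein, Iosevich, Krause (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
- Futami et al. (2021). Loss function based second-order Jensen inequality and its application to particle variational inference. arXiv:2106.05010.
- Germain, Lacasse, Laviolette, Marchand, Roy (2015). Risk bounds for the majority vote. JMLR.
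- Grønlund, Kamma, Larsen (2020). Margins are insufficient for explaining gradient boosting. NeurIPS.
- Guédon, Rudelson (2007). $L_p$-moments of random vectors via majorizing measures. Adv. Math.
- Haviv, Regev (2015). The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
- Høgsgaard (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.
- Kim, Hodgkinson, Theisen, Mahoney (2024). How many classifiers do we need? NeurIPS.
- Klein, Young (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput.
- Koltchinskii, Panchenko (2005). Complexities of convex combinations and bounding the generalization error in classification. Ann. Statist.
- Krogh, Vedelsby (1995). Neural network ensembles, cross validation, and active learning. NeurIPS.
- Langford, Seeger, Megiddo (2001). An improved predictive accuracy bound for averaging classifiers. ICML.
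- Larsen, Schalburg (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.
- Masegosa (2020). Learning under model misspecification. NeurIPS.
- Masegosa, Lorenzen, Igel, Seldin (2020). Second order PAC-Bayesian bounds for the weighted majority vote. NeurIPS.
- Meir, Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. JMLR.
- Morningstar, Alemi, Dillon (2020). PAC$^m$-Bayes. arXiv:2010.09629.
- Ortega, Cabañas, Masegosa (2021). Diversity and generalization in neural network ensembles. arXiv:2110.13786.
- Schapire, Freund, Bartlett, Lee (1998). Boosting the margin. Ann. Statist.
- Srebro, Sridharan, Tewari (2010). Smoothness, low noise and fast rates. NeurIPS.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. GAFA.
- van Handel (2018). Chaining, interpolation and convexity II. Ann. Probab.
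- Vitale (2000). Some comparisons for Gaussian processes. Proc. AMS.
- Wood et al. (2023). A unified theory of diversity in ensemble learning. JMLR.
- Wu, Masegosa, Lorenzen, Igel, Seldin (2021). Chebyshev–Cantelli PAC-Bayes–Bennett inequality for the weighted majority vote. NeurIPS.

## Appendix A. Decomposing the Loss with Leading Constant One

### A.1 Preliminary Results

The appendices use the following known inequalities.

- **Donsker–Varadhan.** $\mathbb E_Q[\phi]-KL(Q\,|\,\Pi)\le\log\mathbb E_\Pi[e^\phi]$.
- **Sudakov–Fernique** (Vitale, 2000). If $X,X'$ are centered Gaussian vectors with $\mathbb E(X_j-X_k)^2\le\mathbb E(X'_j-X'_k)^2$ for all $j,k$, then $\mathbb E\max_j(X_j+b_j)\le\mathbb E\max_j(X'_j+b_j)$ for all constants $b_j$.
- **Transportation** (Talagrand, 1996). Any law $Q$ on $\mathbb R^n$ has a coupling $(g,g')$ with $\mathcal N(0,I)$ such that $\mathbb E|g-g'|^2\le2KL(Q\,|\,\mathcal N(0,I))$.
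- **Khintchine.** For $x_l\in\mathbb R^d$, independent uniform signs $\sigma_l$ and $p\ge2$, we have $\mathbb E|\sum_l\sigma_lx_l|^p\le(p\sum_l|x_l|^2)^{p/2}$.
- **Bousquet (2002).** Let $Z$ be the supremum of the absolute difference between empirical and true means over a countable class of $[0,1]$-valued functions of variance at most $r$. With probability at least $1-e^{-t}$, $Z\le\mathbb EZ+\sqrt{2t(r+2\mathbb EZ)/n}+t/(3n)$.
- **Reverse Chernoff** (Klein and Young, 2015). If $X\sim\mathrm{Bin}(n,p)$, $p,t\in(0,1/2]$ and $t^2np\ge3$, then $\mathbb P(X\le(1-t)np)\ge e^{-9t^2np}$.

We also need a standard PAC-Bayesian inequality in square-root form.

**Lemma A.1.** *Let $\chi_\vartheta(z)\in[0,1]$ be a finite family with prior $\Pi$. There is a function $U\ge1$ of the sample, with $\mathbb EU\le3$, such that for all $Q$ the quantity $m_Q=\mathbb E_\nu\mathbb E_Q[\chi_\vartheta]$ satisfies*
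$$\big(\sqrt{m_Q}-\sqrt{\hat m_Q}\big)^2\le2\big(KL(Q\,|\,\Pi)+\log U\big)/n .$$

*Proof.* Let $T_\vartheta=n(\sqrt{m_\vartheta}-\sqrt{\hat m_\vartheta})^2$. The Chernoff–Hoeffding bound and the inequality $\mathrm{kl}(x\,|\,m)\ge(\sqrt x-\sqrt m)^2$ give $\mathbb P(T_\vartheta\ge t)\le2e^{-t}$. Hence $\mathbb Ee^{T_\vartheta/2}\le3$. Put $U=\mathbb E_\Pi[e^{T_\vartheta/2}]$. By joint convexity of $(\sqrt x-\sqrt y)^2$, the left side of the claim is at most $\mathbb E_Q[T_\vartheta]/n$. Now apply Donsker–Varadhan to $T_\vartheta/2$. ∎

### A.2 Proof of Theorem 1

**Part (a).** The middle term equals $R(\rho)$. For the squared and cross-entropy losses, $R=L$ and the second inequality is (1).

For the 0-1 loss, an error of the vote forces $M_\rho\le0$, where $\ell=1$. Thus $L\le R$. Moreover, $\ell$ decreases to $\mathbf 1(M_\rho\le0)$ as $\gamma\downarrow0$. Let $W=\mathbb E_\rho[\mathbf 1(h(x;\theta)\ne y)]$. Since $1-2W\le M_\rho\le1$ and $\gamma\le1$,
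$$\ell\le(1-M_\rho)^2\le4W^2=4\big(W-W(1-W)\big).$$
The mean of the right side is $4(\mathbb E_\rho[L(\theta)]-\mathbb D(\rho))$, because $\mathbb D=\mathbb E_\nu[W(1-W)]$ for this loss. These arguments hold for any data distribution, including the empirical one.

**Part (b), squared and 0-1 losses.** The squared loss is $1$-regular, with $\psi_z(u)=|u|$. The margin is a minimum of the $\sqrt2$-Lipschitz maps $u\mapsto u_y-u_{y'}$, so the working loss of the vote is $(2/\gamma^2)$-regular. Theorem 2 applies to both.

**Part (b), cross-entropy loss.** Put $u=\mathbb E_\rho[p(y\mid x,\theta)]$ and $q_j=\mathbb E_\nu[(1-u)^j]$. Expanding the logarithm gives $R=\sum_{j\ge1}q_j/j$. The sequence $q_j$ is nonincreasing, so $q_j\le R/\log(j+1)$. The same holds with hats.

Apply Lemma A.1 on $\Theta^j$, with prior $\pi^{\otimes j}$, posterior $\rho^{\otimes j}$ and
$$\chi_{\theta_1,\dots,\theta_j}=(1-\tau)^{-j}\prod_{l\le j}\big(1-p(y\mid x,\theta_l)\big).$$
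By Markov's inequality and a union bound, with probability at least $1-\delta$ the resulting variables satisfy $U_j\le3\cdot2^j/\delta\le(6/\delta)^j$ for all $j$. With $\kappa=(KL+\log(6/\delta))/n$, we get
$$\big(\sqrt{q_j}-\sqrt{\hat q_j}\big)^2\le2je^{-\tau j}\kappa .$$
Factoring $q_j-\hat q_j$ as a difference of squares gives
$$|R-\hat R|\le\big(\sqrt R+\sqrt{\hat R}\big)\sqrt{2\kappa}\,\sum_{j\ge1}\frac{e^{-\tau j/2}}{\sqrt{j\log(j+1)}} .$$
The terms with $j\le\tau^{-1/2}$ sum to at most $C\tau^{-1/4}$. The others sum to at most $\sqrt{2/\log(1/\tau)}\int_0^\infty x^{-1/2}e^{-\tau x/2}dx$. Both quantities are at most $C(\tau\log(1/\tau))^{-1/2}$. Hence $|\sqrt R-\sqrt{\hat R}|\le C\sqrt\Gamma$, which implies (2). ∎

## Appendix B. Which Losses Pay Only a Logarithmic Price?

Throughout this appendix the loss is $H$-regular.

### B.1 Chaining by Repeated Resampling

**Lemma B.1.** *Fix $z_1,\dots,z_n$ and $r>0$. Let $\mathcal P$ be a finite nonempty set of distributions, each with $KL\le c$, $\hat R\le r$ and $\hat V\le v$. Put $\Lambda=\log(e+v/r)$. For $g\sim\mathcal N(0,I_n)$,*
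$$\mathbb E\max_{\rho\in\mathcal P}\frac1n\sum_ig_i\,\ell(\rho,z_i)\le C\sqrt{\frac{Hc\,r\Lambda}n}.$$

*Proof.* Let $\rho=\rho(g)$ be a maximizer. For random arrays indexed by $i\le n$, write
$$\|x\|_p^p=\mathbb E\,\frac1n\sum_i|x_i|^p,\qquad\langle x,x'\rangle=\mathbb E\,\frac1n\sum_ix_ix'_i .$$
Products of arrays are coordinatewise. Put $u=(F_\rho(z_i))_i$ and $w=\psi(u)$, where $\psi$ applies $\psi_{z_i}$ to entry $i$. Then $\|w\|_2^2\le r$, and we must bound $\langle g,w^2\rangle$.

**Step 1: the chain.** Fix an integer $J\ge1$ and let $m_k=\lceil H\rceil4^k$. Set $Y_{J+1}=g$ and $\rho_{J+1}=\rho$. For $k=J,\dots,0$ in turn, let $Y_k$ consist of $m_k$ independent draws from $\rho_{k+1}$, given everything constructed so far, and put
$$\rho_k=\mathbb E[\rho_{k+1}\mid Y_k].$$
Let $Y_{-1}$ be constant and $\rho_{-1}=\mathbb E\rho$.

Since $\rho_{k+1}$ is a function of $Y_{k+1}$, the sequence $g,Y_J,\dots,Y_0$ is a Markov chain. With $\mathcal F_k=\sigma(Y_0,\dots,Y_k)$, it follows that
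$$\rho_k=\mathbb E[\rho\mid Y_k]=\mathbb E[\rho\mid\mathcal F_k].$$

For $0\le k\le J$ define
$$w_k=\mathbb E[w\mid\mathcal F_k],\qquad\Delta_k=w_k-w_{k-1},\qquad B_k=2w-w_k-w_{k-1},$$
with the convention $w_{-1}=0$. Since $\Delta_kB_k=(w-w_{k-1})^2-(w-w_k)^2$,
$$w^2=\sum_{k=0}^J\Delta_kB_k+(w-w_J)^2.\tag{5}$$
Orthogonality of martingale increments gives
$$\sum_{k=0}^J\|\Delta_k\|_2^2=\|w_J\|_2^2\le r.\tag{6}$$

**Step 2: all scales share one information budget.** Let $I_k=I(g;Y_k)=I(g;Y_0,\dots,Y_k)$ denote mutual information, with $I_{-1}=0$. We claim that
$$\sum_{k=0}^J4^{-k}I_k\le6Hc.\tag{7}$$
By the chain rule and the Markov property,
$$I_k-I_{k-1}=I(g;Y_k\mid Y_{k-1})\le I(Y_{k+1};Y_k\mid Y_{k-1})=I(Y_{k+1};Y_k)-I(Y_{k+1};Y_{k-1}).$$
Let $Y'$ be a second batch of $m_k$ draws from $\rho_{k+1}$, independent of everything else given $Y_{k+1}$. Then
$$I(Y_{k+1};Y_k)=I(Y_{k+1};Y')\le I(Y_{k+1};Y_{k-1})+I(Y_{k+1};Y'\mid Y_{k-1}).$$
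Given $(Y_{k+1},Y_{k-1})$, the law of $Y'$ is $\rho_{k+1}^{\otimes m_k}$. The last term is at most the expected divergence of this law from any law that depends only on $Y_{k-1}$. Choosing $\rho_{k-1}^{\otimes m_k}$ gives
$$I_k-I_{k-1}\le m_k\,\mathbb E\,KL(\rho_{k+1}\,|\,\rho_{k-1})=m_k(\kappa_{k+1}-\kappa_{k-1}),$$
where $\kappa_k=\mathbb E\,KL(\rho_k\,|\,\pi)$. The equality uses $\mathbb E[\rho_{k+1}\mid Y_{k-1}]=\rho_{k-1}$. By convexity, $0\le\kappa_k\le c$. Therefore
$$\sum_k4^{-k}I_k\le\frac43\sum_k4^{-k}(I_k-I_{k-1})\le\frac43\lceil H\rceil\cdot2c\le6Hc .$$

**Step 3: approximation.** Let $u_k=(F_{\rho_k}(z_i))_i$, so that $u_{J+1}=u$ and $u_k=\mathbb E[u_{k+1}\mid\mathcal F_k]$. Let $\bar u_k$ be the average of $(f_\theta(z_i))_i$ over the draws in $Y_k$. Put
$$v_k=\mathbb E\hat V(\rho_k)=\mathbb E\,\frac1n\sum_i\mathbb E_{\rho_k}|f_\theta(z_i)|^2-\|u_k\|_2^2 .$$
The first term on the right does not depend on $k$. Since conditional expectation is the best $L_2$ predictor,
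$$v_k-v_{k+1}=\|u_{k+1}-u_k\|_2^2\le\|u_{k+1}-\bar u_k\|_2^2=v_{k+1}/m_k .$$
Hence $v_k\le v\prod_{j\ge0}(1+4^{-j})\le e^{4/3}v\le4v$.

Next, let $X_1,\dots,X_m$ be i.i.d. in the unit ball, with average $\bar X$ and $\mathbb E|X_1-\mathbb EX_1|^2=\sigma^2$. Let $X'_l$ be independent copies. For $p\ge2$, symmetrization and Khintchine's inequality give
$$\mathbb E|\bar X-\mathbb EX_1|^p\le\Big(\frac pm\Big)^{p/2}\,\mathbb E\Big(\frac1m\sum_l|X_l-X'_l|^2\Big)^{p/2}\le\Big(\frac{4p}m\Big)^{p/2}\sigma^2 .$$
The last step holds because the inner average is at most $4$ and has mean $2\sigma^2$. Applying this conditionally on $Y_{k+1}$ yields
$$\|u_{k+1}-\bar u_k\|_p\le4\sqrt{p/H}\;2^{-k}v^{1/p}.$$

For any $\mathcal F_k$-measurable $x'$, we have $\|x-\mathbb E[x\mid\mathcal F_k]\|_p\le2\|x-x'\|_p$. Use this with $(x,x')=(u_{k+1},\bar u_k)$ and sum over levels to get $\|u-u_k\|_p\le16\sqrt{p/H}\,2^{-k}v^{1/p}$. Use it again with $(x,x')=(w,\psi(u_k))$ to get
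$$\|w-w_k\|_p\le32\sqrt p\;2^{-k}v^{1/p}.\tag{8}$$
In particular, for $k\ge1$,
$$\|\Delta_k\|_p,\ \|B_k\|_p\le A_kv^{1/p},\qquad A_k=96\sqrt p\;2^{-k}.\tag{9}$$

**Step 4: two sums.** We claim that
$$\sum_k\|\Delta_k\|_2\le C\sqrt{r\Lambda},\qquad\sum_k4^k\|\Delta_kB_k\|_2^2\le Cr\Lambda.\tag{10}$$
In the first sum, the terms with $k\le\lceil\Lambda\rceil$ contribute at most $\sqrt{3r\Lambda}$, by (6) and Cauchy–Schwarz. By (9) with $p=2$, the others contribute at most $C2^{-\Lambda}\sqrt v\le C\sqrt r$.

For the second sum, take $p=4\Lambda\ge4$ and $T=eA_k$. Pointwise,
$$\Delta_k^2B_k^2\le T^2\Delta_k^2+T^{4-p}\Delta_k^2|B_k|^{p-2}.$$
For $k\ge1$, Hölder's inequality and (9) give
$$\|\Delta_kB_k\|_2^2\le e^2A_k^2\|\Delta_k\|_2^2+e^{4-p}A_k^4v\le C4^{-k}\Lambda\|\Delta_k\|_2^2+C16^{-k}r,$$
where we used $\Lambda^2e^{-4\Lambda}v\le e^{-\Lambda}v\le r$. The final bound also holds for $k=0$, because $|B_0|\le2$. Multiply by $4^k$, sum, and use (6).

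**Step 5: decoupling.** Fix $k$. For each of the finitely many values of $(Y_0,\dots,Y_k)$, couple the conditional law of $g$ with $\mathcal N(0,I_n)$ by the transportation inequality. This produces a standard Gaussian vector $g'$, independent of $\mathcal F_k$, with $\|g-g'\|_2^2\le2I_k/n$. Since $\Delta_k(B_k-2w)$ is $\mathcal F_k$-measurable,
$$\langle g,\Delta_kB_k\rangle\le2\langle g',\Delta_kw\rangle+\sqrt{2I_k/n}\;\|\Delta_kB_k\|_2.\tag{11}$$

Let $G_1,\dots,G_n$ be independent standard Gaussian vectors in $\mathbb R^d$. For fixed $a\in\mathbb R^n$ and $t>0$, Sudakov–Fernique and then Donsker–Varadhan give
$$\begin{aligned}
&\mathbb E\max_{\mu\in\mathcal P}\Big[t\sum_ig'_ia_i\psi_{z_i}(F_\mu(z_i))-KL(\mu\,|\,\pi)\Big]\\
&\quad\le\mathbb E\max_{\mu\in\mathcal P}\Big[t\sqrt H\sum_ia_i\,G_i\cdot F_\mu(z_i)-KL(\mu\,|\,\pi)\Big]\\
&\quad\le\mathbb E\log\mathbb E_\pi\exp\Big(t\sqrt H\sum_ia_i\,G_i\cdot f_\theta(z_i)\Big)\le\frac{t^2H|a|^2}2 .
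\end{aligned}$$
The last step is Jensen's inequality together with $|f_\theta|\le1$. Apply this conditionally on $\mathcal F_k$ with $a=\Delta_k$, and bound the maximum from below by its value at $\mu=\rho$. We obtain
$$tn\langle g',\Delta_kw\rangle\le c+t^2Hn\|\Delta_k\|_2^2/2 .$$
Optimizing over $t$,
$$\langle g',\Delta_kw\rangle\le\sqrt{2Hc/n}\;\|\Delta_k\|_2.\tag{12}$$

**Step 6: conclusion.** By (5), (11), (12) and Cauchy–Schwarz,
$$\langle g,w^2\rangle\le2\sqrt{\frac{2Hc}n}\sum_k\|\Delta_k\|_2+\Big(\frac2n\sum_k4^{-k}I_k\Big)^{1/2}\Big(\sum_k4^k\|\Delta_kB_k\|_2^2\Big)^{1/2}+\|w-w_J\|_4^2 .$$
By (7) and (10), the first two terms are at most $C\sqrt{Hc\,r\Lambda/n}$. By (8), the last term tends to zero as $J\to\infty$. The left side does not depend on $J$. ∎

### B.2 A Localized Deviation Bound

Apply Lemma A.1 to $\chi_{\theta,\theta'}=|f_\theta-f_{\theta'}|^2/4$, whose mean under $\nu$ and $\rho\otimes\rho$ is $V/2$. We obtain a variable $U$ with $\mathbb EU\le3$ such that, for all $\rho$,
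$$\max\{V-2\hat V,\ \hat V-2V\}\le8(2KL+\log U)/n.\tag{13}$$

**Lemma B.2.** *Let $c\ge1$ and $r,v,t>0$, and put $\beta=(Hc\log(e+v/r)+t)/n$. With probability at least $1-e^{-t}$, every $\rho$ with $KL\le c$, $R\le r$ and $V\le v$ satisfies*
$$|R-\hat R|\le C\big(\sqrt{r\beta}+\beta\big).$$

*Proof.* The loss is continuous in $\rho$, so by a monotone limit it suffices to treat a finite nonempty set $\mathcal P$ of such distributions. Put
$$Z=\max_{\mathcal P}|R-\hat R|,\qquad\zeta=\mathbb EZ,\qquad\eta_0=Hc/n,\qquad X_\rho=\frac1n\sum_ig_i\ell(\rho,z_i).$$
Gaussian symmetrization gives $\zeta\le C\,\mathbb E\max|X_\rho|$. The process $X$ is symmetric, so for any fixed $\rho'\in\mathcal P$,
$$\mathbb E\max|X_\rho|\le2\,\mathbb E\max X_\rho+\mathbb E|X_{\rho'}|\le2\,\mathbb E\max X_\rho+\sqrt{r/n}.$$

On $\mathcal P$ we have $\hat R\le r+Z+\eta_0$. By (13), $\mathbb E\max_{\mathcal P}\hat V\le2v+C\eta_0$. The function $\Phi(x,y)=x\log(e+y/x)$ is jointly concave and increasing in each argument. Lemma B.1, applied conditionally on the sample, and Jensen's inequality give
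$$\mathbb E\max X_\rho\le C\sqrt{\eta_0\,\Phi(r+\zeta+\eta_0,\ 2v+C\eta_0)}\le C\sqrt{\beta(r+\zeta+\beta)} .$$
Since $\beta\ge1/n$, it follows that $\zeta\le C\sqrt{\beta(r+\zeta+\beta)}$, and hence $\zeta\le C(\sqrt{r\beta}+\beta)$. Each loss lies in $[0,1]$ and has variance at most $r$, so Bousquet's inequality finishes the proof. ∎

### B.3 Proof of Theorem 2

For all integers $i,j,k\ge0$, apply Lemma B.2 with $c=2^i$, $r=2^{1-j}$, $v=2^kr$ and
$$t=\log\frac{2(i+1)(i+2)(j+1)(j+2)(k+1)(k+2)}\delta .$$
The failure probabilities sum to $\delta/2$. Also, $U\le6/\delta$ in (13) with probability at least $1-\delta/2$. Assume all these events hold, and fix $\rho$.

Put $s=\hat R+\eta$ and $\lambda=\log(1/\delta)/n$, and note that $\Gamma\ge\eta+\lambda$. If $\eta+\lambda\ge1$, then (2) is trivial. Otherwise $r'=\max\{R,s+\lambda\}\le2$. Choose $i$ and $j$ so that
$$1+KL\le c<2(1+KL),\qquad r'\le r<2r',$$
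and take the smallest $k$ with $v\ge V$.

By (13), $V\le2\hat V+16(\eta+\lambda)\le2\hat V+16r$. Hence $2^k\le32+4\hat V/s$. So both $\log(e+v/r)$ and $k+1$ are at most $C\log(e+\hat V/s)$. Moreover, $i+1\le c$ and $j\le\log_2(2/s)$. Together these give $\beta\le C\Gamma$.

Finally, $r\le2(\hat R+|R-\hat R|+\Gamma)$, so
$$|R-\hat R|\le C\sqrt{\big(\hat R+|R-\hat R|+\Gamma\big)\Gamma}+C\Gamma .$$
Solving for $|R-\hat R|$ gives (2). ∎

## Appendix C. Can the Price Be Lowered?

### C.1 Proof of Theorem 3

As in the lower bounds of Grønlund et al. (2020), we place the errors of the ensemble on points that the sample under-represents.

Let $b_0=\lceil e^{54}\rceil$. The input space consists of $N=ab$ *cells* $1,\dots,N$, each of mass $r/a$, and a point $0$ of mass $1-br$. The label is always $y=0$, and $\Theta=\{0,1\}^N$.

Put $\mu=nr/a\ge\log b$ and $t=\sqrt{\log b/(18\mu)}$. Then $t\le1/2$ and $t^2\mu\ge3$. Call a cell *light* if it receives at most $(1-t)\mu$ sample points. By the reverse Chernoff bound, each cell is light with probability at least $b^{-1/2}$.

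The number of light cells thus has mean at least $a\sqrt b$. Multinomial counts are negatively associated, so its variance is at most its mean. By Chebyshev's inequality, there is a set $A$ of $a$ light cells with probability at least $1-4/\sqrt b\ge0.9$. By Markov's inequality, the cells have total empirical mass at most $10br$ with probability at least $0.9$. Assume both events. Then $\nu(A)=r$, $\hat\nu(A)\le(1-t)r$, and
$$\sqrt{\nu(A)}-\sqrt{\hat\nu(A)}\ge\frac{t\sqrt r}2=\sqrt{\frac{a\log b}{72n}}.\tag{14}$$

**Squared loss.** Let $h(j;\theta)=2\theta_j-1$ on the cells and $h(0;\theta)=0$. Let $\pi$ be uniform, and let $\rho$ be $\pi$ conditioned on $\theta_j=1$ for all $j\in A$. The ensemble loss is $\mathbf 1_A$, $KL=a\log2$, and $V=(b-1)r$.

**0-1 loss.** Let $h(j;\theta)=\theta_j$ on the cells and $h(0;\theta)=0$. Under $\pi$, the coordinates are independent Bernoulli variables with mean $(1-\gamma)/2$. Under $\rho$, the means on $A$ are changed to $(1+\gamma)/2$. The margin is $-\gamma$ on $A$ and at least $\gamma$ elsewhere. So both the 0-1 loss and the working loss equal $\mathbf 1_A$. Also,
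$$KL=a\gamma\log\frac{1+\gamma}{1-\gamma}\in[2a\gamma^2,3a\gamma^2],\qquad V=\frac{1-\gamma^2}2\,br .$$

**Conclusion of (i).** In both cases $\eta\asymp a/n$ and $\hat V\le10br$. Let $\Gamma_0=\eta\log(e+\hat V/(\hat R+\eta))$. If $\hat R\ge r/4$, then $\Gamma_0\le\eta\log(e+40b)\le Ca\log(b)/n$, and (14) proves the claim. Otherwise $\sqrt L-\sqrt{\hat R}\ge\sqrt r/2$, while
$$\Gamma_0\le\eta\log(e+10b)+\eta\log(1+r/\eta)\le Cr .$$

**Part (ii).** Take $b=b_0$ and $r=1/b_0$, so that the cells carry all the mass. Let $p(0\mid j,\theta)=\tau+(1-\tau)\theta_j$. Under $\pi$, the coordinates are independent Bernoulli variables with mean $\tau$. Let $\rho$ be $\pi$ conditioned on $\theta_j=0$ for all $j\in A$. Then $KL=-a\log(1-\tau)\in[a\tau,2a\tau]$, and the ensemble loss is
$$\log\frac1{\tau(2-\tau)}+\log(2-\tau)\,\mathbf 1_A\ \le\ \log\frac1\tau .$$
Thus $L-\hat R\ge tr\log(3/2)$, and $tr\asymp\sqrt{a/n}$. Dividing by $\sqrt L+\sqrt{\hat R}\le2\sqrt{\log(1/\tau)}$ and using $a\ge KL/(2\tau)$ proves the claim. ∎

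## Appendix D. How Does the Bound Compare with the Best Known Ones?

### D.1 Proof of Corollary 4

Let $\Theta=\{\pm1,\pm\mathrm i\}\times\{1,\dots,N\}$ with uniform prior. Put $f_{(\omega,j)}=\omega\varphi_j/K\in\mathbb C=\mathbb R^2$ and $\ell=|F_\rho|^2$. This loss is $1$-regular, and $F_\pi=0$.

Given $x$, split the real and imaginary parts of each $x_j/\sqrt{2s}$ into positive and negative parts. This gives weights $\mu(\omega,j)\ge0$ with
$$\sum_\omega\omega\,\mu(\omega,j)=\frac{x_j}{\sqrt{2s}},\qquad\sum_\theta\mu(\theta)\le1,\qquad\sum_\theta\mu(\theta)^2=\frac1{2s}.$$
Let $\rho=\mu+(1-\sum_\theta\mu(\theta))\pi$. Then $F_\rho=\sum_jx_j\varphi_j/(K\sqrt{2s})$, so $R(\rho)=1/(2K^2s)$. By Jensen's inequality,
$$KL\le\log\Big(4N\sum_\theta\rho(\theta)^2\Big)\le\log(2+4N/s).$$

Apply Lemma B.2 with $c=\log(2+4N/s)$, $r=1/(2K^2s)$, $v=1$ and $t=\log(1/\delta)$. The quantity to be bounded is
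$$|R-\hat R|/r\le C\big(\sqrt{\beta/r}+\beta/r\big),$$
which is at most $\varepsilon$ under the stated condition on $n$. ∎
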